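# CERTIFYING STOCHASTIC PROGRAMS WITH NEARLY THE SMALLEST POSSIBLE BAGS VIA ADAPTIVE BALANCING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bagging bounds the optimal value of a stochastic program from below by averaging the values of many small resampled programs. With bags of size $k$, the bound can be biased by order $k^{-1/2}$, so matching the accuracy of $n$ observations can require bags of size comparable to $n$. We study how small the bags can be when they are chosen adaptively. We propose a black-box scheme in which each bag is balanced on solutions that overfitted earlier bags, and prove that it is nearly optimal for every bounded cost function. If any valid procedure, with unlimited data and solves, attains worst-case accuracy $\gamma$ with bags of size $k^*$, then ours comes within $O(\Lambda\gamma)$ of the full-sample optimal value with bags of size $O(k^*\log(1/\gamma))$. The entropy factor $\Lambda$ is logarithmic in $n$ for standard problem classes. For mixed-integer recourse with random right-hand sides, about $\sqrt n$ solves of about $\sqrt n$ scenarios match the full-sample bound, and this size is optimal up to logarithms.

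## 1 INTRODUCTION

Bagging replaces one computation on a large data set by an average of computations on resamples. In stochastic optimization, it yields a certificate of solution quality. The optimal value of a sample average approximation (SAA) is optimistically biased (Mak et al. 1999), so an average of SAA values over bags of $k$ observations estimates a lower bound $W_k$ on the true optimal value $Z^*$. This requires no convexity or smoothness, and the solver only ever sees $k$ scenarios.

Inference for this estimator has become increasingly cheap. Lam and Qian (2018) use the infinitesimal jackknife. Roy Chowdhury and Lam (2025) use the cheap bootstrap of Lam (2022), with fixed $k$ and $D\gg n$ bags. RoyChowdhury and Lam (2026) allow $k=o(n^{1/4})$ and $D\gg n/k$. These intervals are all built around $W_k$, whereas the quantity of interest is $Z^*$. If two optimal decisions have a cost difference with variance $\tau^2>0$, the central limit theorem (CLT) gives

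$$Z^*-W_k\ge \frac{\tau+o(1)}{\sqrt{2\pi k}}. \tag{1}$$

Accuracy of order $n^{-1/2}$ then requires $k$ of order $n$, however many bags are averaged. This defeats the purpose of small bags when large programs are hard to solve.

Our question is how small the bags can be if they may be chosen in any way, subject to the bound remaining valid for every program. We answer it, up to a logarithm in the size and an entropy factor in the accuracy, for each bounded cost function separately.

The procedure is simple. After solving a bag, we evaluate its solution on the full data. If the bag understated the cost of that solution by more than a tolerance, all later bags are required to reproduce this cost exactly. The bags remain unbiased for the empirical distribution, so their average still yields a valid confidence bound (Theorem 1). We bound the number of such corrections by determinants formed from the cost function (Theorem 2). We then show that the same determinants obstruct every valid procedure (Theorem 3). Together, these give our main result, Theorem 4: knowing nothing about the cost function, the procedure nearly matches the best procedure designed for it.

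## 2 STOCHASTIC OPTIMIZATION AND BALANCED BAGGING

### 2.1 Problem Formulation

We observe i.i.d. data $\xi_1,\dots,\xi_n$ from a distribution $F$ on $\Xi$, and seek a lower confidence bound for

$$Z^*=\min_{x\in\mathcal X}\mathbb E_F[h(x,\xi)]. \tag{2}$$

Let $v(x)=(h(x,\xi_i))_{i\le n}$ be the cost vector of decision $x$, and let $u=(1/n,\dots,1/n)$. A *bag* is a probability vector $w\in\mathbb R^n$, whose *size* is its number of nonzero entries. Scenario probabilities need not be equal. A *solve* returns the value

$$H(w)=\min_{x\in\mathcal X}\langle w,v(x)\rangle$$

and a minimizer. We assume that all minima are attained and all selections are measurable. The full-sample SAA value is $\hat Z_n=H(u)$, and $W_k=\mathbb E\hat Z_k$.

We next define our benchmark, for a fixed $\alpha\in(0,1/2)$. A *size-$k$ procedure* sees the data, makes any finite number of adaptively chosen solves of size at most $k$, and outputs a number. It may randomize and may evaluate the costs of the returned decisions, but has no other access to the program. It is *valid* if

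$$\liminf_{n\to\infty}\mathbb P(\text{output}\le Z^*)\ge1-\alpha$$

for every program with finitely many decisions and scenarios.

An *instance of $h$* is a program with cost $c(x)+h(x,\xi)$, where the deterministic cost $c$ is arbitrary, the decision set is a finite subset of $\mathcal X$, and $F$ has finite support. Let $k^*(\gamma)$ be the smallest $k\ge1$ for which some valid size-$k$ procedure satisfies

$$\mathbb P(\text{output}>Z^*-\gamma)\to1\quad\text{on every instance of }h. \tag{3}$$

The benchmark procedure can thus be tailored to $h$, and has unlimited data and solves.

### 2.2 Bias Reduction and Related Existing Approaches

The optimistic bias can be reduced by Latin hypercube or antithetic sampling (Freimer et al. 2012), or by splitting the data according to a probability metric (Stockbridge and Bayraksan 2013). These methods use the geometry of the scenarios. Scenario reduction (Dupačová et al. 2003) also produces small programs, although their values are generally not lower bounds.

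Closest to our work are bounds from groups of scenarios (Sandıkçı et al. 2013). In particular, Ryan et al. (2020) and Zhang et al. (2023) already use evaluations of candidate solutions to select or group scenarios. We know of no result comparing the group size these methods need with the smallest possible. In numerical integration, Lyons and McLeod (2022) alternate between adding a badly approximated functional and matching all the added functionals exactly. Our loop has the same form. It differs in that the functionals come from small solves and the matching is random and unbiased, which we need for both validity and the rate.

Our tools are drawn from several areas. Balanced sampling by a martingale is the idea of the cube method (Deville and Tillé 2004), and our sampler is a version of the sub-isotropic rounding of Bansal (2019). Controlling products of greedy residuals by determinants is familiar from reduced basis theory (DeVore et al. 2013). Our lower bound adapts the volume argument of Lovász et al. (1986) for discrepancy, whose determinant bound Matoušek (2013) showed to be nearly tight. Constructions in discrepancy theory take the vectors to be balanced as given. Here they are unknown, and are revealed only as minimizers of small programs.

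Algorithm 1 states the procedure. For i.i.d. standard normal $G_0,\dots,G_B$, its critical value $q_{B,\alpha}$ solves

$$\mathbb P\Big(G_0\le q_{B,\alpha}\Big[\frac1B\sum_{b=1}^B(G_b)_+^2\Big]^{1/2}\Big)=1-\alpha. \tag{4}$$

As the critical value increases from $0$ to $\infty$, this probability increases continuously from $1/2$ to $1-2^{-B-1}$. A solution therefore exists when $\alpha>2^{-B-1}$, so $B=4$ suffices at the 95% level.

> **Algorithm 1: Adaptive Balanced Bagging**
>
> **Input:** Data $\xi_{1:n}$; base size $k\le n/B$; tolerance $\varepsilon\ge0$; number of bags $D$; number of extra solves $B$; level $1-\alpha$.
>
> Set $\mathcal V=\operatorname{span}\{\mathbf 1\}\subset\mathbb R^n$.
>
> **For** $d=1,\dots,D$:
> 1. Set $\kappa_d=\max(k,\dim\mathcal V)$, and draw a bag $w_d$ from Lemma 1 below with inputs $(\mathcal V,\kappa_d)$.
> 2. Solve it to obtain $H(w_d)$ and a minimizer $x_d$.
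> 3. Compute the *overfit* $e_d=\langle u,v(x_d)\rangle-H(w_d)$.
> 4. If $e_d>\varepsilon$, replace $\mathcal V$ by $\mathcal V+\operatorname{span}\{v(x_d)\}$.
>
> Draw $B$ disjoint subsamples of size $k$ uniformly at random, and compute their SAA values $Y_1,\dots,Y_B$. Set
> $$\bar Z=\frac1D\sum_{d=1}^DH(w_d),\qquad S^2=\frac{k}{nB}\sum_{b=1}^B(\bar Z-Y_b)_+^2.$$
> **Return** $L_n=\bar Z-q_{B,\alpha}S$.

The last step follows the cheap bootstrap principle of studentizing with a fixed number of replicates, and the total number of solves is $D+B$. Each round also evaluates one fixed decision on all $n$ observations. In a two-stage program, this means solving $n$ uncoupled second-stage problems.

## 3 THEORETICAL GUARANTEES

We first establish coverage, then bound the bias, and finally compare the bag size with $k^*$.

### 3.1 Balanced Bags and Coverage

For $r\in\mathbb R^n$, a probability vector $\mu$ and $\kappa\ge1$, write

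$$\|r\|_\mu^2=\sum_i\mu_ir_i^2,\qquad |r|_\kappa^2=\frac{\|r\|_u^2}{\kappa}+\frac{\|r\|_\infty^2}{\kappa^2}.$$

The norm $|\cdot|_\kappa$ decreases in $\kappa$. The following lemma is proved in Appendix A.

**Lemma 1** (Balanced Bags) Let $\mathcal V\subset\mathbb R^n$ be a subspace containing $\mathbf 1$, and let $\dim\mathcal V\le\kappa\le n$. There is a random bag $w$ of size at most $3\kappa$ such that:

(a) $\langle w-u,f\rangle=0$ for all $f\in\mathcal V$;

(b) $\mathbb Ew=u$, and $\mathbb E\langle w-u,r\rangle^2\le2\|r\|_u^2/\kappa$ for all $r$;

(c) $\mathbb P(\langle u-w,r\rangle>4\lambda|r|_\kappa)\le e^{1/4-\lambda}$ for all $r$ and all $\lambda>0$.

Coverage requires only a moment condition at one decision.

**Assumption 1** Some optimal solution $x^*$ of (2) has $\sigma^2=\operatorname{Var}h(x^*,\xi)\in(0,\infty)$. The program may depend on $n$, provided that the variables $(h(x^*,\xi)-Z^*)^2/\sigma^2$ are uniformly integrable.

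**Theorem 1** (Coverage) Suppose Assumption 1 holds, $B$ is fixed with $\alpha>2^{-B-1}$, $k\to\infty$, $k/n\to0$ and $Dk/n\to\infty$. Then, for any tolerances $\varepsilon$,

$$\liminf_{n\to\infty}\mathbb P(L_n\le Z^*)\ge1-\alpha.$$

The coverage converges to $1-\alpha$ if, in addition, $\bar Z\ge\hat Z_n-o_p(\sigma/\sqrt n)$ and $Z^*-W_m=o(\sigma/\sqrt m)$ for $m=k$ and $m=n$.

*Proof.* Let $A_0$ be the average of $h(x^*,\cdot)$ over all the data, and $A_b$ its average over the $b$th subsample. Put $R=D^{-1}\sum_d\langle w_d-u,v(x^*)\rangle$. Given the data, the summands are martingale differences. Lemma 1(b) with $r=v(x^*)-Z^*\mathbf 1$ gives

$$\mathbb E[R\mid\xi_{1:n}]=0,\qquad \mathbb ER^2\le\frac{2\sigma^2}{kD}. \tag{5}$$

Hence $R=o_p(\sigma/\sqrt n)$. Since $x^*$ is feasible in every solve,

$$\bar Z\le A_0+R,\qquad Y_b\le A_b. \tag{6}$$

Write $L_n=\psi(\bar Z,Y_1,\dots,Y_B)$. The function $\psi$ is nondecreasing in each $Y_b$. It is also nondecreasing in $\bar Z$ once $q_{B,\alpha}\sqrt{k/n}\le1$. So $L_n\le\psi(A_0+R,A_1,\dots,A_B)$ for large $n$.

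The subsamples are disjoint, and together contribute $o_p(\sigma/\sqrt n)$ to $A_0-Z^*$. By the Lindeberg CLT, $\sqrt n(A_0-Z^*)/\sigma$ and the variables $\sqrt k(Z^*-A_b)/\sigma$ converge jointly to $G_0,\dots,G_B$. Consequently,

$$\frac{\sqrt n}{\sigma}\big[\psi(A_0+R,A_1,\dots,A_B)-Z^*\big]\xrightarrow{d}G_0-q_{B,\alpha}\Big[\frac1B\sum_b(G_b)_+^2\Big]^{1/2}.$$

The limit has a continuous distribution, so (4) proves the first claim.

For the second, $A_0-\hat Z_n$ and $A_b-Y_b$ are nonnegative, with means $Z^*-W_n$ and $Z^*-W_k$. The inequalities in (6) are therefore equalities up to $o_p(\sigma/\sqrt n)$ and $o_p(\sigma/\sqrt k)$, respectively. Thus $\sqrt n(L_n-Z^*)/\sigma$ has the same limit. □

### 3.2 Bounding the Bias by Determinants

Since $\hat Z_n\le\langle u,v(x_d)\rangle$, the loss from using small bags is bounded by an observable quantity:

$$\hat Z_n-\bar Z\le\frac1D\sum_{d=1}^De_d. \tag{7}$$

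We control it through the numbers

$$\Delta_j=\sup\left|\det\begin{pmatrix}1&h(x_1,\zeta_0)&\cdots&h(x_j,\zeta_0)\\ \vdots&\vdots&&\vdots\\ 1&h(x_1,\zeta_j)&\cdots&h(x_j,\zeta_j)\end{pmatrix}\right|^{1/j}, \tag{8}$$

where the supremum is over $x_1,\dots,x_j\in\mathcal X$ and $\zeta_0,\dots,\zeta_j\in\Xi$. Also let $N_n(\eta)$ be the smallest number of vectors in $\mathbb R^n$ such that every $v(x)$ is within sup-norm distance $\eta$ of one of them, after adding a multiple of $\mathbf 1$. Neither quantity changes if a deterministic cost $c(x)$ is added to $h$.

Define $\rho(v;\mathcal V,\kappa)=\min_{f\in\mathcal V}|v-f|_\kappa$. By Lemma 1, this is the scale on which a balanced bag misjudges $v$. The next lemma limits how often this scale can be large. Its proof uses a $D$-optimal design potential, which handles the mean-square and sup-norm parts of $|\cdot|_\kappa$ at once.

**Lemma 2** (Successive Residuals) Let $v_1,\dots,v_j$ be cost vectors, let $v_0=\mathbf 1$, and put $\rho_s=\rho(v_s;\operatorname{span}\{v_0,\dots,v_{s-1}\},s)$. Then

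$$\min_{1\le s\le j}\rho_s\le\sqrt8\,e\,\Delta_j/j.$$

*Proof.* We may assume that every $\rho_s>0$, so that $v_0,\dots,v_j$ are linearly independent. Let $\Gamma_s(\mu)$ be the Gram matrix of $v_0,\dots,v_s$ in $L^2(\mu)$. Set

$$\Phi_s=\max_\nu\det\Gamma_s\Big(\frac{u+\nu}2\Big),$$

where $\nu$ ranges over probability vectors. Then $\Phi_0=1$. We claim that

$$\Phi_s\ge\frac s8\,\rho_s^2\,\Phi_{s-1}. \tag{9}$$

Let $\mu=(u+\nu)/2$ attain $\Phi_{s-1}$. Let $r$ be the residual of $v_s$ after projection in $L^2(\mu)$ onto the span of $v_0,\dots,v_{s-1}$. Replacing $v_s$ by $r$ leaves every Gram determinant unchanged, and makes $\Gamma_s(\mu)$ block diagonal with blocks $\Gamma_{s-1}(\mu)$ and $\|r\|_\mu^2$.

Choose $i$ with $|r_i|=\|r\|_\infty$, and let $a\in\mathbb R^{s+1}$ list the $i$th coordinates of $v_0,\dots,v_{s-1},r$. Then $a^\top\Gamma_s(\mu)^{-1}a\ge\|r\|_\infty^2/\|r\|_\mu^2$. With $\delta_i$ the point mass at $i$ and $\nu'=(s\nu+\delta_i)/(s+1)$, we have coordinatewise

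$$\frac{u+\nu'}2\ge\frac s{s+1}\Big(\mu+\frac{\delta_i}{2s}\Big).$$

The rank-one determinant formula and $(s/(s+1))^{s+1}\ge1/4$ now give

$$\Phi_s\ge\frac14\det\Big(\Gamma_s(\mu)+\frac{aa^\top}{2s}\Big)\ge\frac14\Phi_{s-1}\Big(\|r\|_\mu^2+\frac{\|r\|_\infty^2}{2s}\Big)\ge\frac s8\,|r|_s^2\,\Phi_{s-1},$$

where the last step uses $\mu\ge u/2$. Since $|r|_s\ge\rho_s$, this proves (9).

On the other hand, the Cauchy–Binet formula gives, for every probability vector $\mu$,

$$\det\Gamma_j(\mu)\le\Delta_j^{2j}\sum_{|I|=j+1}\prod_{i\in I}\mu_i\le\frac{\Delta_j^{2j}}{(j+1)!}.$$

Multiplying (9) over $s$ yields $\prod_s\rho_s\le8^{j/2}\Delta_j^j/j!$. The lemma follows from $j!\ge(j/e)^j$. □

**Theorem 2** (Decay of the Overfits) Fix the data, $\delta\in(0,1)$ and $\eta>0$ with $N_n(\eta)<\infty$. Let

$$\Lambda=1+\log\big(DN_n(\eta)/\delta\big), \tag{10}$$

and let $e_{(1)}\ge\dots\ge e_{(D)}$ be the ordered overfits in Algorithm 1. With probability at least $1-\delta$,

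$$e_{(j)}\le\max\Big\{\varepsilon,\ \Lambda\Big(\frac{31\Delta_j}{j}+8\eta\Big)\Big\}\quad\text{for all }j\le D.$$

*Proof.* Let $\mathcal V_d$ be the subspace used in round $d$, and fix a set of $N_n(\eta)$ covering vectors. Apply Lemma 1(a) and (c) conditionally on the past, and take a union bound. With probability at least $1-\delta$,

$$\langle u-w_d,g\rangle\le4\Lambda\,\rho(g;\mathcal V_d,\kappa_d)$$

for all rounds $d$ and all covering vectors $g$. We work on this event.

Up to a multiple of $\mathbf 1$, we can write $v(x_d)=g+z$ with $\|z\|_\infty\le\eta$. Then $\langle u-w_d,z\rangle\le2\eta$ and $|z|_{\kappa_d}\le\sqrt2\eta$. Since $\Lambda\ge1$ and $4\sqrt2+2<8$,

$$e_d=\langle u-w_d,v(x_d)\rangle\le\Lambda\big[4\rho(v(x_d);\mathcal V_d,\kappa_d)+8\eta\big]. \tag{11}$$

Suppose $e_{(j)}>\varepsilon$. Take rounds $d_1<\dots<d_j$ with overfits at least $e_{(j)}$, and put $v_s=v(x_{d_s})$. Each $v_s$ is added to the subspace. Each addition raises the dimension, because a vector already in the subspace has zero overfit. Hence $\mathcal V_{d_s}$ contains $\mathbf 1,v_1,\dots,v_{s-1}$, and $\kappa_{d_s}\ge s$. It follows that $\rho(v_s;\mathcal V_{d_s},\kappa_{d_s})\le\rho_s$, with $\rho_s$ as in Lemma 2.

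By (11), $e_{(j)}\le\Lambda(4\min_s\rho_s+8\eta)$. Lemma 2 and $4\sqrt8\,e<31$ complete the proof. □

### 3.3 Near-Optimality of the Bag Size

We now show that large determinants are an obstacle to every procedure. For this we normalize the random part of the cost.

**Assumption 2** $|h(x,\xi)-h(x,\xi')|\le1$ for all $x\in\mathcal X$ and $\xi,\xi'\in\Xi$.

**Theorem 3** (Lower Bound on the Bag Size) Suppose Assumption 2 holds. Let $\gamma\in(0,1]$, and let $k\ge1$ and $j\ge(k+1)\log_2(3/\gamma)$ be integers. If $\Delta_j>13\gamma j$, then $k^*(\gamma)>k$.

More precisely, there is an instance of $h$ to which one decision can be added, so that the optimal value drops by $\gamma$ but the new decision is optimal for no bag of size at most $k$.

*Proof.* Choose $x_1,\dots,x_j$ and $\zeta_0,\dots,\zeta_j$ whose determinant in (8) exceeds $(13\gamma j)^j$ in absolute value. After subtracting a constant for each decision, we may assume that $h(x_s,\zeta_i)\in[0,1]$. Define the linear map $M:\mathbb R^{j+1}\to\mathbb R^j$ by $(Mw)_s=\sum_iw_ih(x_s,\zeta_i)$. It sends the probability vectors onto a simplex $\Sigma\subset[0,1]^j$ with

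$$\operatorname{vol}(\Sigma)>(13\gamma j)^j/j!. \tag{12}$$

For $y\in\mathbb R^j$ with coordinate average $\bar y$, let $\mathcal C_\lambda=\{y:\min_sy_s\ge\bar y-\lambda\}$. We claim that some probability vector $\pi$ satisfies

$$Mw-M\pi\notin\mathcal C_\gamma\quad\text{for every probability vector }w\text{ of size at most }k. \tag{13}$$

Suppose not. The unit $\ell_1$ ball of $\mathbb R^k$ has a $\gamma$-net of at most $(3/\gamma)^k$ points. So the probability vectors of size at most $k$ have an $\ell_1$ $\gamma$-net $\mathcal N$ with

$$|\mathcal N|\le\binom{j+1}{k}(3/\gamma)^k\le2^j(3/\gamma)^k.$$

If $Mw-M\pi\in\mathcal C_\gamma$ and $\|w-w'\|_1\le\gamma$, then $\|Mw-Mw'\|_\infty\le\gamma$, and so $Mw'-M\pi\in\mathcal C_{3\gamma}$. Hence $\Sigma$ is covered by the sets

$$(Mw'-\mathcal C_{3\gamma})\cap\{y:0\le\bar y\le1\},\qquad w'\in\mathcal N.$$

To compute their volume, parametrize $\mathcal C_\lambda$ by $\bar y$ and $z_s=y_s-\bar y+\lambda$ for $s<j$. The Jacobian is $j$, and the constraints are $z_s\ge0$ and $\sum_{s<j}z_s\le j\lambda$. Each covering set therefore has volume $j(3\gamma j)^{j-1}/(j-1)!$. Comparing with (12), and using $(3/\gamma)^{k+1}\le2^j$, we obtain

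$$(13\gamma j)^j<2^j\Big(\frac3\gamma\Big)^{k+1}\frac j9\,(3\gamma j)^j\le\frac j9\,(12\gamma j)^j.$$

This is impossible, since $(13/12)^j\ge e\,j\log(13/12)>j/9$. The claim follows.

Consider the instance with decisions $x_1,\dots,x_j$, distribution $\pi$, and $c(x_s)=-(M\pi)_s$. Its optimal value is $0$. Form a second program by adding a decision with cost

$$\frac1j\sum_{s=1}^j\big[c(x_s)+h(x_s,\xi)\big]-\gamma.$$

The second program has optimal value $-\gamma$.

A bag of size at most $k$ induces a probability vector $w$ of size at most $k$ on $\zeta_0,\dots,\zeta_j$. With $y=Mw-M\pi$, the original decisions have values $y_s$ on this bag, and the new one has value $\bar y-\gamma$. By (13), $\bar y-\gamma>\min_sy_s$, so the new decision is never returned.

With a common tie-breaking rule, the output of a size-$k$ procedure thus has the same distribution on both programs, for every $n$. Validity on the second gives $\limsup_n\mathbb P(\text{output}>-\gamma)\le\alpha$, so (3) fails on the first. □

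Combining Theorems 2 and 3 eliminates the determinants.

**Theorem 4** (Near-Optimality for Every Cost Function) Suppose Assumption 2 holds, $\gamma\in(0,1]$ and $k^*(\gamma)<\infty$. Let $\Lambda$ be given by (10) with $\eta=\gamma$, and put

$$J=\big\lceil(k^*(\gamma)+1)\log_2(3/\gamma)\big\rceil.$$

Run Algorithm 1 with $k\le J$ (for example $k=1$) and $\varepsilon\ge411\Lambda\gamma$. For every data set, with probability at least $1-\delta$:

(a) fewer than $J$ rounds have $e_d>\varepsilon$;

(b) every solve has size at most $3J$;

(c) $\bar Z\ge\hat Z_n-\varepsilon-J/D$.

Moreover, for every $n$ and $F$,

$$\mathbb P\Big(\bar Z-\Big[\frac1{4\alpha}\Big(\frac1n+\frac2{kD}\Big)\Big]^{1/2}\le Z^*\Big)\ge1-\alpha. \tag{14}$$

*Proof.* Theorem 3, applied with bag size $k^*(\gamma)$ and $j=J$, forces $\Delta_J\le13\gamma J$. If $D<J$, then (a) is trivial. Otherwise, Theorem 2 gives

$$e_{(J)}\le\max\{\varepsilon,\Lambda(403\gamma+8\gamma)\}=\varepsilon,$$

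which is (a). Hence $\dim\mathcal V\le J$ throughout, and (b) follows from Lemma 1. Assumption 2 gives $e_d\le1$, so (c) follows from (7).

Finally, $\sigma^2\le1/4$, and (5) gives $\mathbb E(A_0+R-Z^*)^2\le\frac14\big(\frac1n+\frac2{kD}\big)$. Both (5) and (6) hold for every $n$, so Chebyshev's inequality proves (14). □

The algorithm takes only the tolerance $\varepsilon$ as input, and never computes $k^*$, $\Delta_j$ or $\Lambda$. Part (a) shows that it is also economical in solves, as fewer than $J$ of its bags fall more than $\varepsilon$ below $\hat Z_n$.

The same conclusion holds against scenario reduction, which has no validity requirement. Suppose every finitely supported distribution can be replaced by a weighted set of $k_{\mathrm{red}}$ of its scenarios, with error at most $\gamma/2$ in the expected cost of every decision. Since $\|y\|_\infty\le\gamma/2$ implies $y\in\mathcal C_\gamma$, no $\pi$ satisfies (13) with $k=k_{\mathrm{red}}$. Theorem 4 therefore also holds with $k_{\mathrm{red}}$ in place of $k^*(\gamma)$.

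We note two limitations. The factor $\Lambda$ typically grows with the dimension of the problem, and we do not know whether a procedure making few solves can avoid it. Also, our optimality claim concerns the bag size in the worst case over instances of $h$. We do not claim that the number of solves is minimal.

## 4 EXAMPLES

In this section, we compute the bag size needed to match the full-sample SAA bound.

**Corollary 5** (Full-Sample Accuracy from Small Bags) Suppose that $\Delta_j/j\le Cj^{-\beta}\log^p(j+1)$ for all $j$, where $\beta\in(1/2,1]$ and $p\ge0$. Suppose also that $\log N_n(1/n)=O(\log n)$ uniformly over data sets. Run Algorithm 1 with

$$\varepsilon=0,\qquad D=k=\big\lceil(\sqrt n\log^{p+3}n)^{1/\beta}\big\rceil.$$

Then every solve has size at most $3k$, the growth conditions of Theorem 1 hold, and

$$\bar Z\ge\hat Z_n-o_p(n^{-1/2}).$$

Conversely, if Assumption 2 holds and $\Delta_j/j\ge c_0j^{-\beta}$ for some $c_0>0$ whenever $j+1$ is a power of two, then $k^*(\gamma)=\Omega\big(\gamma^{-1/\beta}/\log(1/\gamma)\big)$ as $\gamma\to0$.

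*Proof.* In round $d$ we have $\dim\mathcal V\le d\le k$, so $\kappa_d=k$. The range of $\beta$ gives $k/n\to0$ and $k^2/n\to\infty$. Take $\eta=\delta=1/n$ in Theorem 2, so that $\Lambda=O(\log n)$. By (7), with probability at least $1-1/n$,

$$\hat Z_n-\bar Z\le O\Big(\frac{\log^{p+1}n}{k}\sum_{j\le k}j^{-\beta}+\frac{\log n}{n}\Big)=O\Big(\frac1{\sqrt n\log n}\Big).$$

For the converse, apply Theorem 3 to the largest $j=2^i-1$ with $c_0j^{-\beta}>13\gamma$. □

**Mixed-integer recourse.** Let $h(x,\xi)=c(x)+\varphi(\xi-Tx)$, where $\Xi$ and $T\mathcal X$ are bounded subsets of $\mathbb R^m$. Here $\varphi$ is the value function of a mixed-integer linear program with bounded integer variables, assumed finite on $\Xi-T\mathcal X$. It is a minimum of finitely many polyhedral functions. So there are affine functions $\ell_1,\dots,\ell_p$ such that $\varphi$ is affine wherever their signs, in $\{-,0,+\}$, are constant.

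We bound $\Delta_j$ by the factorization method (see Matoušek et al. 2020). Say that a matrix has *norm at most $K$* if its entries can be written as $\langle a_i,b_s\rangle$ with $\|a_i\|_2,\|b_s\|_2\le\sqrt K$. By direct sums and tensor products, these bounds add under matrix sums and multiply under entrywise products. By the Cauchy–Binet, Cauchy–Schwarz and Hadamard inequalities, a square matrix of order $j+1$ and norm at most $K$ has determinant at most $K^{j+1}$ in absolute value.

The matrix $[\varphi(\zeta_i-Tx_s)]$ is a sum over at most $3^p$ sign patterns. Each term is the entrywise product of an affine factor, which has bounded norm, and $p$ matrices indicating the sign of $\ell_t(\zeta_i-Tx_s)$.

If the rows of such an indicator matrix are sorted by $\ell_t(\zeta_i)$, every column indicates an interval of rows. Each interval is a disjoint union of $O(\log(j+1))$ dyadic intervals, and each row lies in $O(\log(j+1))$ dyadic intervals. The corresponding incidence vectors show that the norm is $O(\log(j+1))$. Appending the column of ones adds at most $1$ to the norm. Hence $\Delta_j=O(\log^p(j+1))$.

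As $x$ varies, the signs at the $n$ data points take at most $(2n+1)^p$ joint values. For each joint value, $v(x)-c(x)\mathbf 1$ is Lipschitz in $Tx$. Thus $N_n(\eta)\le(2n+1)^p(C/\eta)^m$ for $\eta\le1$.

Corollary 5 applies with $\beta=1$. Up to logarithms, **$\sqrt n$ solves of $\sqrt n$ scenarios match the full-sample bound**, for any first-stage cost and any distribution.

This size cannot be improved beyond logarithms. Take $\mathcal X=\Xi=[0,1]$, $T=1$ and $\varphi(z)=\min\{y\in\{0,1\}:y\ge z\}$. The points $\zeta_i=i/j$ and $x_s=(s-1)/j$ make the matrix in (8) unit triangular. So $\Delta_j\ge1$, and $k^*(n^{-1/2})=\Omega(\sqrt n/\log n)$. By (1), ordinary bagging needs bags of size of order $n$ on instances with ties.

**Nonconvex Lipschitz costs.** Let $\mathcal X\subset[0,1]^m$ with $m\ge2$, and let $h$ be bounded and Lipschitz in $x$, uniformly in $\xi$. The scenario space is arbitrary. Then $N_n(\eta)\le(C/\eta)^m$ for $\eta\le1$.

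Among any $s\ge2$ decisions, two are within distance $O(s^{-1/m})$. For $s=j,\dots,2$, pick such a pair among the remaining decisions in (8), subtract one column from the other, and set the modified column aside. Hadamard's inequality bounds the determinant by $C^j(j+1)^{(j+1)/2}(j!)^{-1/m}$. Corollary 5 therefore applies with $\beta=1/2+1/m$, and bags of size $n^{m/(m+2)}$ suffice up to logarithms.

The exponent is sharp for this class. Let $\mathcal X=[0,1]^m$, let $\Xi$ consist of the 1-Lipschitz functions from $\mathcal X$ to $[-1/2,1/2]$, and set $h(x,\xi)=\xi(x)$. Choose $j$ decisions separated by $2\theta$, where $\theta\le1/2$ is of order $j^{-1/m}$. Any assignment of the values $\pm\theta$ to them extends to a member of $\Xi$. Taking the signs from a Hadamard matrix of order $j+1$ with first column $\mathbf 1$ gives $\Delta_j\ge\theta\sqrt j$.

**A linear example.** Roy Chowdhury and Lam (2025) consider $h(x,\xi)=-0.05x+(3-2x)\xi$ on $[-1,1]$, and report $W_{500}\approx-0.082$ against $Z^*=-0.05$. All cost vectors here lie in the span of $\mathbf 1$ and $(\xi_i)_{i\le n}$. With $k=1$ and $\varepsilon=0$, at most one round of Algorithm 1 has a positive overfit. After that round, every bag has at most six scenarios and value exactly $\hat Z_n$.

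## A APPENDIX

We use the following result of Bansal and Garg (2017). It is the case $\eta=2$ of Theorem 2.5 in Bansal (2019).

**Theorem 6** (Sub-isotropic Covariances) If $\mathcal W\subset\mathbb R^m$ is a subspace with $\dim\mathcal W<m/2$, there is a nonzero positive semidefinite matrix $U$ such that $Uf=0$ for all $f\in\mathcal W$ and $U\preceq2\operatorname{diag}(U)$.

The walk and the potential function below are those of Bansal (2019), written in continuous time and stopped early. That paper gives a polynomial-time discrete version of the walk, with larger constants.

*Proof of Lemma 1.* Start from $y(0)=\kappa u\in[0,1]^n$. While more than $2\dim\mathcal V$ coordinates lie in $(0,1)$, apply Theorem 6 to the restriction of $\mathcal V$ to those coordinates, and extend $U$ by zeros. Run $y$ as a Brownian motion with covariance $U$ until another coordinate reaches $0$ or $1$.

Each phase ends almost surely, and there are at most $n$ phases. Let $t^*$ be the final time, and set $w=y(t^*)/\kappa$.

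The process $y$ is a bounded martingale that preserves $\langle y,f\rangle$ for every $f\in\mathcal V$. This gives (a), $\mathbb Ew=u$ and $\sum_iw_i=1$. At time $t^*$, at most $\kappa$ coordinates equal $1$ and at most $2\kappa$ are fractional. So $w$ has size at most $3\kappa$.

Since $U\preceq2\operatorname{diag}(U)$ at all times, the Itô isometry gives

$$\mathbb E\langle y(t^*)-y(0),r\rangle^2\le2\sum_ir_i^2\operatorname{Var}y_i(t^*)\le2\kappa\|r\|_u^2,$$

where we used $\operatorname{Var}y_i(t^*)\le\mathbb Ey_i(t^*)=\kappa/n$. Dividing by $\kappa^2$ proves (b).

For (c), let $\|a\|_\infty\le1/4$ and put $\Psi=\langle a,y\rangle+4\sum_ia_i^2y_i(1-y_i)$. By Itô's formula,

$$d\Psi=\langle b,dy\rangle-4\sum_ia_i^2U_{ii}\,dt,\qquad b_i=a_i+4a_i^2(1-2y_i).$$

Since $|b_i|\le2|a_i|$, we have $\frac12b^\top Ub\le\sum_ib_i^2U_{ii}\le4\sum_ia_i^2U_{ii}$. Thus $e^\Psi$ is a bounded supermartingale, and

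$$\mathbb E\exp\langle a,y(t^*)-y(0)\rangle\le\exp\big(4\kappa\|a\|_u^2\big).$$

For $r\ne0$, take $a=-r/(4\kappa|r|_\kappa)$. Then $\|a\|_\infty\le1/4$ and $4\kappa\|a\|_u^2\le1/4$. Therefore

$$\mathbb E\exp\Big(\frac{\langle u-w,r\rangle}{4|r|_\kappa}\Big)\le e^{1/4},$$

and Markov's inequality gives (c). The case $r=0$ is trivial. □

## REFERENCES

Bansal, N. 2019. "On a Generalization of Iterated and Randomized Rounding". In *Proceedings of the 51st ACM Symposium on Theory of Computing*. arXiv:1811.01597.

Bansal, N., and S. Garg. 2017. "Algorithmic Discrepancy Beyond Partial Coloring". In *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Deville, J.-C., and Y. Tillé. 2004. "Efficient Balanced Sampling: The Cube Method". *Biometrika* 91(4):893–912.

DeVore, R., G. Petrova, and P. Wojtaszczyk. 2013. "Greedy Algorithms for Reduced Bases in Banach Spaces". *Constructive Approximation* 37:455–466.

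Dupačová, J., N. Gröwe-Kuska, and W. Römisch. 2003. "Scenario Reduction in Stochastic Programming". *Mathematical Programming* 95:493–511.

Freimer, M. B., J. T. Linderoth, and D. J. Thomas. 2012. "The Impact of Sampling Methods on Bias and Variance in Stochastic Linear Programs". *Computational Optimization and Applications* 51:51–75.

Lam, H. 2022. "A Cheap Bootstrap Method for Fast Inference". arXiv:2202.00090.

Lam, H., and H. Qian. 2018. "Bounding Optimality Gap in Stochastic Optimization via Bagging: Statistical Efficiency and Stability". arXiv:1810.02905.

Lovász, L., J. Spencer, and K. Vesztergombi. 1986. "Discrepancy of Set-Systems and Matrices". *European Journal of Combinatorics* 7(2):151–160.

Lyons, T., and A. D. McLeod. 2022. "Greedy Recombination Interpolation Method (GRIM)". arXiv:2205.07495.

Mak, W.-K., D. P. Morton, and R. K. Wood. 1999. "Monte Carlo Bounding Techniques for Determining Solution Quality in Stochastic Programs". *Operations Research Letters* 24(1–2):47–56.

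Matoušek, J. 2013. "The Determinant Bound for Discrepancy Is Almost Tight". *Proceedings of the American Mathematical Society* 141(2):451–460.

Matoušek, J., A. Nikolov, and K. Talwar. 2020. "Factorization Norms and Hereditary Discrepancy". *International Mathematics Research Notices* 2020(3):751–780.

Roy Chowdhury, A., and H. Lam. 2025. "Efficient Uncertainty Quantification of Bagging via the Cheap Bootstrap". In *Proceedings of the 2025 Winter Simulation Conference*.

RoyChowdhury, A., and H. Lam. 2026. "Enhancing Statistical-Computational Balance in Uncertainty Quantification of Bagging: A Cheap Bootstrap Approach". arXiv:2610.16243.

Ryan, K., S. Ahmed, S. S. Dey, D. Rajan, A. Musselman, and J.-P. Watson. 2020. "Optimization-Driven Scenario Grouping". *INFORMS Journal on Computing* 32(3):805–821.

Sandıkçı, B., N. Kong, and A. J. Schaefer. 2013. "A Hierarchy of Bounds for Stochastic Mixed-Integer Programs". *Mathematical Programming* 138:253–272.

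Stockbridge, R., and G. Bayraksan. 2013. "A Probability Metrics Approach for Reducing the Bias of Optimality Gap Estimators in Two-Stage Stochastic Linear Programming". *Mathematical Programming* 142:107–131.

Zhang, W., K. Wang, A. Jacquillat, and S. Wang. 2023. "Optimized Scenario Reduction: Solving Large-Scale Stochastic Programs with Quality Guarantees". *INFORMS Journal on Computing* 35(4):886–908.
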